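# Towards Normalized Momentum Free of Timescale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized momentum takes steps of length $\lambda$ along a moving average of stochastic gradients with weight $\beta$. Its standard convergence bound contains the term $L\lambda/\beta$ and therefore requires $\lambda\ll\beta$. However, the problem-parameter-free federated policy gradient method PFedPG-VR keeps such an average at its server and sets $\lambda=\beta$. We ask what happens when these two timescales are not separated. For $L$-smooth objectives with initial gap $\Delta$ and noise level $\sigma$, we prove that the worst-case average gradient norm over $T\ge1/\beta$ rounds is, up to absolute constants,

$$\frac{\Delta}{\lambda T}+\sigma\sqrt\beta+\frac{\sqrt{L\Delta/T}+L\lambda+(L\lambda)^{2/3}\sigma^{1/3}}{\sqrt\beta}$$

whenever this is below the trivial level $\sqrt{L\Delta}$. The true stepsize threshold is thus $\lambda\ll\beta^{3/4}$. In fixed dimension, a tiny random perturbation of the initial state moves the threshold to $\lambda\ll\beta^{1/2}$, and this guarantee also covers Signum and Muon. Finally, we show that PFedPG-VR, exactly as displayed, converges under arbitrary environment heterogeneity. Its worst-case rate lies between $T^{-1/6}$ and $T^{-1/9}$, rather than at the stated $T^{-1/3}$.

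## 1 INTRODUCTION

Normalization is a simple way to avoid stepsize tuning. When every update has a prescribed length, unknown problem constants affect the error but cannot make the steps explode. Momentum then averages out the noise that would otherwise bias the normalized direction (Cutkosky & Mehta, 2020; Yang et al., 2023). The paper *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning*, cited below as [PF], brings this combination to federated reinforcement learning (FRL).

The usual analysis treats momentum as an estimate of the current gradient. Momentum remembers about $1/\beta$ rounds, during which the gradient can change by $L\lambda/\beta$. This quantity appears in the resulting bounds, and it also shapes the hyperparameter scaling laws derived from them (Kovalev, 2025; Shulgin et al., 2026).

Algorithm 1 of [PF] falls outside this theory. Its agents apply a variance-reduction correction, but its server does not accumulate that correction, and its schedule has $\lambda=\beta$. The policy parameter can therefore travel a constant distance within the memory of the server. The proof in [PF] does not address this situation, because it analyzes a different server update. This leads to our question:

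*Does normalized momentum converge when it is too stale to estimate the gradient, and if so, exactly how fast?*

### 1.1 MAIN CONTRIBUTIONS

- We determine the worst-case rate of normalized momentum jointly in $L,\Delta,\sigma,\lambda,\beta,T$. The method can converge even when $\lambda/\beta\to\infty$. Under the standard untuned schedule, the leading dependence on $L$ improves from linear to $L^{2/3}$. The matching lower bounds use only additive i.i.d. noise.

- We give a second analysis, based on entropy, for a randomly perturbed start. It holds in every norm and yields the sharp threshold $\lambda\ll\sqrt\beta$ in fixed dimension.

- We prove that the displayed PFedPG-VR converges without any bound on heterogeneity or on the variance of importance weights. A two-armed bandit shows that it does not attain the rate $T^{-1/3}$.

## 2 PROBLEM SETUP

**Stochastic Optimization.** We maximize $J:\mathbb R^d\to\mathbb R$ and measure performance, as in [PF], by

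$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|.$$

Norms are Euclidean unless stated otherwise. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Federated Reinforcement Learning.** Each of $N$ agents has its own Markov decision process, with horizon $H$, discount $\gamma$ and rewards in $[0,R_{\max}]$. The agents share a policy $\pi_\theta$, and $J=\frac1N\sum_iJ_i$ is their average expected return. From a trajectory $\tau$, agent $i$ computes a gradient estimator and an importance weight:

$$g_i(\tau\mid\theta)=\sum_{h=0}^{H-1}\Big(\sum_{j=h}^{H-1}\gamma^j\mathcal R^{(i)}(s_j,a_j)\Big)\nabla\log\pi_\theta(a_h\mid s_h),\qquad w(\tau\mid\theta',\theta)=\prod_{h=0}^{H-1}\frac{\pi_{\theta'}(a_h\mid s_h)}{\pi_\theta(a_h\mid s_h)}.$$

## 3 ALGORITHM STRUCTURE

Write $q=1-\beta$ and $\mathrm n(u)=u/\|u\|$, with $\mathrm n(0)=0$.

**PFedPG-VR.** In round $t$, agent $i$ starts from $\theta_t^{(i,0)}=\theta_t$. For $k=0,\dots,K-1$, it samples $\tau$ under $\theta_t^{(i,k)}$, sets $g_t^{(i,k)}=g_i(\tau\mid\theta_t^{(i,k)})$, and takes the step $\eta\,\mathrm n(u_t^{(i,k)})$, where

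$$u_t^{(i,k)}=\beta\big(g_t^{(i,k)}-c_{t-1}^{(i)}+c_{t-1}\big)+q\big[u_{t-1}+g_t^{(i,k)}-w(\tau\mid\theta_{t-1},\theta_t^{(i,k)})\,g_i(\tau\mid\theta_{t-1})\big].\tag{1}$$

The control variates are $c_t^{(i)}=\frac1K\sum_kg_t^{(i,k)}$ and $c_t=\frac1N\sum_ic_t^{(i)}$. Lines 15–18 of Algorithm 1 in [PF] simplify to

$$u_t=qu_{t-1}+\beta c_t,\qquad\theta_{t+1}=\theta_t+\frac{\lambda}{NK}\sum_{i,k}\mathrm n\big(u_t^{(i,k)}\big).\tag{2}$$

Initially $\theta_{-1}=\theta_0$, each $c_{-1}^{(i)}$ averages $K$ gradient samples at $\theta_0$, and $u_{-1}=c_{-1}$.

**The Underlying Recursion.** Each $u_t^{(i,k)}$ lies within $\mathcal O(\beta+\lambda+K\eta)$ of $u_t$ (Section E). Thus (2) is a perturbation of normalized momentum,

$$u_t=qu_{t-1}+\beta\big(\nabla J(\theta_t)+\xi_t\big),\qquad\theta_{t+1}=\theta_t+\lambda\,\mathrm n(u_t).\tag{3}$$

**Energy and Heating.** One can view (3) as a particle with potential energy $-J$ and kinetic energy $(\lambda/\beta)\|u\|$. Averaging dissipates energy, so the momentum must be small most of the time. The gradient must then be small too, since a large gradient would persist long enough to build up momentum. The main difficulty is to determine how much energy the noise can inject.

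## 4 THEORETICAL ANALYSIS

Throughout, $\lambda>0$, $0<\beta\le1/2$ and $T\ge1/\beta$.

**Assumption 4.1.** The gradient of $J$ is $L$-Lipschitz, and $\sup J-J(\theta_0)\le\Delta$.

**Assumption 4.2.** Given the past, $\xi_t$ has a law $\nu_{\theta_t}$ with mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

For FRL we need only the following condition.

**Assumption 4.3.** For all $\theta,s,a$, we have $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

Define

$$\kappa=\frac{L\lambda}{\beta},\qquad\delta_0=\frac{\Delta}{\lambda T}+L\lambda,\qquad\delta_1=\sigma\sqrt\beta,\qquad\delta_2=(L\lambda\sigma^2)^{1/3},\qquad\delta=\delta_0+\delta_1+\delta_2.$$

Since $\delta_2^3=\kappa\delta_1^2$, the number $\delta_2$ lies between $\delta_1$ and $\kappa$. Considering the two possible orders gives

$$\mathcal E:=\delta+\sqrt{\kappa\delta}\;\asymp\;\frac{\Delta}{\lambda T}+\sigma\sqrt\beta+\frac{\sqrt{L\Delta/T}+L\lambda+(L\lambda)^{2/3}\sigma^{1/3}}{\sqrt\beta}.\tag{4}$$

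**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, recursion (3) with $u_{-1}=0$ satisfies $\mathcal G_T\lesssim\mathcal E$.*

**Theorem 4.5.** *For all $L,\Delta>0$, $\sigma\ge0$ and admissible $\lambda,\beta,T$, there is an instance satisfying Assumptions 4.1 and 4.2 on which recursion (3) with $u_{-1}=0$ has*

$$\mathcal G_T\gtrsim\min\{\mathcal E,\sqrt{L\Delta}\}.$$

*The instance has i.i.d. noise and dimension at most $T^2+1$.*

For the next theorem, $\|\cdot\|$ is any norm on $\mathbb R^d$. Gradients, momenta and noise are measured in the dual norm $\|\cdot\|_*$, including in $\mathcal G_T$ and in the assumptions. The vector $\mathrm n(u)$ is a measurable maximizer of $\langle u,\cdot\rangle$ over the unit ball. The $\ell_\infty$ norm gives Signum, and the spectral norm gives Muon with exact orthogonalization.

**Theorem 4.6.** *Let $r\in(0,1]$. Draw $\theta_0$ uniformly from $\{\|\theta-\bar\theta\|\le r\lambda\}$ and, independently, $u_{-1}$ uniformly from $\{\|u\|_*\le rL\lambda\}$. Under Assumptions 4.1 and 4.2, with the gap measured at $\bar\theta$, recursion (3) satisfies*

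$$\mathcal G_T\lesssim\tilde\delta+\sqrt{\kappa\tilde\delta},\qquad\tilde\delta=\delta_0+\sigma\sqrt{d\,(\beta+\Lambda/T)},$$

*where $\Lambda=\log(eB/r)$ and $B=3T+(\sigma+\sqrt{2L\Delta})/(L\lambda)$.*

**Theorem 4.7.** *Run (1)–(2) with the schedule $\lambda=\beta=(NK)^{1/3}T^{-2/3}$ of [PF] and any $0<\eta\le1/\sqrt{KT}$.*

*(a) Under Assumption 4.3, if $HG(\lambda+K\eta)\le1$, then for arbitrary environments*

$$\mathcal G_T\le C\big[(NKT)^{-1/9}+(\lambda+K\eta)^{1/4}\big],$$

*where $C$ depends only on $G,M,H,\gamma,R_{\max}$. For fixed $N,K$, this is $\mathcal O(T^{-1/9})$.*

*(b) For fixed $N,K$ and every sufficiently large $T$, there is a two-armed bandit, shared by all agents, and a policy class with $G=4$, $M=20$ and importance weights at most $3$, for which $\mathcal G_T\gtrsim(NKT)^{-1/6}$.*

*Remark* 4.8. Fix $L,\Delta,\sigma>0$, and let $\lambda=T^{-a}$ and $\beta=T^{-b}$ with $a,b\in(0,1)$. By Theorems 4.4 and 4.5, the worst-case error tends to zero **if and only if $a>3b/4$**. Its exact decay exponent is then

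$$\min\Big\{1-a,\ \frac b2,\ \frac{1-b}2,\ \frac{2a}3-\frac b2\Big\}.$$

For fixed $d$ and $r=T^{-2}$, Theorem 4.6 gives convergence whenever $a>b/2$, and the rate $T^{-1/6}$ at $a=b=2/3$. Both statements are sharp already for $d=1$ (Section C.1).

*Remark* 4.9. For the untuned schedule $\lambda=T^{-3/4}$, $\beta=T^{-1/2}$, formula (4) becomes

$$\big(\Delta+\sigma+\sqrt{L\Delta}+L^{2/3}\sigma^{1/3}\big)T^{-1/4}+LT^{-1/2}.$$

The familiar leading factor $\Delta+\sigma+L$ is therefore not tight for this method.

*Remark* 4.10. Theorem 4.7(b) rules out the $\mathcal O(T^{-1/3})$ guarantee for Algorithm 1 as displayed in [PF]. The appendix of [PF] instead works with $u_t=\frac1{NK}\sum_{i,k}u_t^{(i,k)}$, which does accumulate the correction. Our lower bound makes no claim about that variant.

## 5 COMPARISON WITH PRIOR WORKS

Table 1: Guarantees for (3) with $\lambda=T^{-a}$ and $\beta=T^{-b}$.

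| Analysis | Setting | Converges for | Rate at $a=b=2/3$ |
|---|---|---|---|
| Cutkosky & Mehta (2020) | Euclidean | $a>b$ | None |
| Kovalev (2025) | Any norm | $a>b$ | None |
| Theorems 4.4 and 4.5 | Euclidean, any $d$ | $a>3b/4$ (sharp) | $\Theta(T^{-1/9})$ |
| Theorem 4.6 | Any norm, fixed $d$, random start | $a>b/2$ (sharp for $d=1$) | $\mathcal O(T^{-1/6})$ (sharp for $d=1$) |

**Upper Bounds.** The best earlier bound that we know for (3) under these assumptions has order

$$\frac\Delta{\lambda T}+\frac\sigma{\beta T}+\sigma\sqrt\beta+\kappa$$

(Cutkosky & Mehta, 2020; Kovalev, 2025). Our bound is never larger in order, and is much smaller when $\kappa\gg\delta$. Both give the optimal exponent $1/4$ under the best schedule (Arjevani et al., 2023). Shulgin et al. (2026) ask whether looseness of the earlier bound accounts for some of its empirical mismatch. Formula (4) identifies its worst-case looseness in the Euclidean setting.

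**Energy and Information.** The energy function is known from Hamiltonian descent (Maddison et al., 2018) and the analysis of Lion (Chen et al., 2024). Mustafi et al. (2026) develop a Hamiltonian view of regularized Muon. Lemma A.1 can be read as a perturbed be-the-leader inequality, in the spirit of the online-learning view of momentum (Cutkosky et al., 2023). Bounding a correlation by mutual information follows Russo & Zou (2016). Our additions are the sharp heating rate $\delta_2$ and the observation that the mutual information telescopes along (3).

**Lower Bounds.** Cutkosky & Mehta (2020) use asymmetric noise to defeat normalization without momentum, and Section C.2 adapts that idea. For SGD, Drori & Shamir (2020) send noise into fresh coordinates, place a plateau on each, and bound the objective by interpolation. We borrow all three devices. With momentum, each noise kick must be braked over many rounds while all coordinates share one normalizer. We also need a second phase that turns the stored energy into large gradients.

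## 6 CONCLUSIONS

Normalized momentum can converge without estimating the current gradient, and (4) gives its exact worst-case rate. Our lower bounds concern the average gradient norm on instances that depend on $T$, and they do not address the best iterate. Two questions remain open. We have not realized the high-dimensional hard instance as a Markov decision process, so Theorem 4.7 leaves a gap between the exponents $1/9$ and $1/6$. We also do not know whether the three-quarters threshold survives a random start when the dimension is unbounded.

## REFERENCES

- [PF] *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning.* Manuscript.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
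- L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. *ICLR*, 2024.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.
- A. Mustafi, S. Mukherjee, B. Sriperumbudur. Move on Muon: a Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
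- E. Shulgin, D. von Rütte, T. Zhang, N. Ajroldi, B. Schölkopf, A. Orvieto. Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958, 2026.
- P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.
- J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. *NeurIPS*, 2023.

## A USEFUL LEMMAS

**Lemma A.1.** *Let $0=s_0<\dots<s_k$ and $\|v_j-(x+s_j\mu)\|\le\rho$ for $1\le j\le k$. Then*

$$\sum_{j=1}^k(s_j-s_{j-1})\langle\mu,\mathrm n(v_j)\rangle\ge\|x+s_k\mu\|-\|x\|-4\rho.$$

*Proof.* The case $\mu=0$ is trivial, so rescale the $s_j$ to have $\|\mu\|=1$. Write $x=z_0\mu+y$ with $y\perp\mu$. Put $z_j=z_0+s_j$, $r=\|y\|$, $r_+=r+\rho$ and $r_-=\max\{r-\rho,0\}$. Define

$$\Psi(z)=\sqrt{(z-\rho)^2+r_\pm^2}-r_\pm+r,$$

using $r_+$ for $z\ge\rho$ and $r_-$ for $z\le\rho$. This function is convex, and $|\Psi(z)-\sqrt{z^2+r^2}|\le2\rho$.

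The component of $v_j$ along $\mu$ is at least $z_j-\rho$, and its orthogonal component has norm in $[r_-,r_+]$. Hence $\langle\mu,\mathrm n(v_j)\rangle$ is at least the left derivative of $\Psi$ at $z_j$. By convexity, the $j$th summand is at least $\Psi(z_j)-\Psi(z_{j-1})$. Summing proves the claim. $\square$

The next lemma uses the convex-envelope construction of Azagra et al. (2018).

**Lemma A.2.** *Suppose that finitely many triples $(\theta_i,J_i,g_i)$ satisfy, for all $i,j$,*

$$\|g_i-g_j\|\le L'\|\theta_i-\theta_j\|,\qquad|J_i-J_j-\langle g_j,\theta_i-\theta_j\rangle|\le L'\|\theta_i-\theta_j\|^2.$$

*Then some $8L'$-smooth $J$ has $J(\theta_i)=J_i$, $\nabla J(\theta_i)=g_i$ and $\sup J\le J^*:=\max_i\{J_i+\|g_i\|^2/(16L')\}$.*

*Proof.* Let $l_i(\theta)=J_i+\langle g_i,\theta-\theta_i\rangle$ and $D_i(\theta)=4L'\|\theta-\theta_i\|^2$. The hypotheses give $l_i-l_j\le D_i+D_j$. Therefore

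$$\underline J:=\max_i(l_i-D_i)\ \le\ \overline J:=\min\{J^*,\min_i(l_i+D_i)\}.$$

Define $J$ so that $J+4L'\|\cdot\|^2$ is the convex envelope of $\overline J+4L'\|\cdot\|^2$. Since $\underline J+4L'\|\cdot\|^2$ is convex, we have $\underline J\le J\le\overline J$. This gives the prescribed values, gradients and upper bound.

Second differences of $\overline J+4L'\|\cdot\|^2$ with increment $v$ are at most $16L'\|v\|^2$. The envelope inherits this bound by translating convex combinations. Thus the second differences of the continuous function $J$ are at most $8L'\|v\|^2$ in absolute value, which is $8L'$-smoothness. $\square$

**Lemma A.3.** *Let $\beta^2\kappa\le\alpha\le\kappa$ and $n=\lfloor\beta^{-1}\sqrt{\alpha/\kappa}\rfloor$. Set $w_k=\alpha(1-\cos(\pi k/n))$ for $k\ge0$, set $w_k=0$ for $k<0$, and let $f_k=(w_k-qw_{k-1})/\beta$. Then*

$$|f_{k+1}-f_k|\lesssim L\lambda,\qquad f_k^2\lesssim\kappa w_k+(L\lambda)^2,\qquad\sum_{k=1}^{k'}(f_k)_+\ge\tfrac12k'\sqrt{\kappa\alpha}\quad(k'\ge n).$$

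*Proof.* Put $\omega=\pi/n\asymp\beta\sqrt{\kappa/\alpha}$. We have

$$f_k=w_{k-1}+(w_k-w_{k-1})/\beta=w_k+q(w_k-w_{k-1})/\beta.$$

Thus $|f_{k+1}-f_k|\le\alpha\omega+\alpha\omega^2/\beta\lesssim L\lambda$. The second claim follows from $w_k\le2\kappa$ and $|w_k-w_{k-1}|\le\omega\sqrt{2\alpha w_k}+\alpha\omega^2$. Finally, the first $k'$ indices contain at least $k'/(4n)$ complete rising half-periods, and each contributes at least $2\alpha/\beta$. $\square$

## B CONVERGENCE ANALYSIS FOR NORMALIZED MOMENTUM

We allow perturbations in order to cover (2). Theorem 4.4 is the case $p=0$, $u_{-1}=0$. Let $\mathcal F_t$ be the history before round $t$.

**Proposition B.1.** *Let Assumption 4.1 hold, and suppose that*

$$u_t=qu_{t-1}+\beta(\nabla J(\theta_t)+e_t+\xi_t),\qquad\theta_{t+1}=\theta_t+\lambda\hat u_t.$$

*Assume $\|e_t\|\le p$, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Assume also that $\hat u_t$ is a convex combination of vectors $\mathrm n(v)$ with $\|v-u_t\|\le p$. Then*

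$$\mathcal G_T\lesssim\delta'+\sqrt{\kappa\delta'},\qquad\delta'=\delta+p+\sqrt{\kappa p}+\frac{\mathbb E\|u_{-1}\|}{\beta T}.$$

For the proof, continue the recursion for $2T$ rounds.

### B.1 THE MOMENTUM IS SMALL

Fix an integer $1\le\ell\le1/\beta$ and a block of $n\le\ell$ rounds starting at $t$. Put

$$\mu=\nabla J(\theta_t),\qquad\bar u_k=q^ku_{t-1}+(1-q^k)\mu,\qquad\rho=p+\max_{k\le n}\|u_{t+k-1}-\bar u_k\|.$$

Since $q^{-k}\le4$ for $k\le\ell$, smoothness and Doob's $L^2$ inequality give

$$\mathbb E\rho\le p+\beta\big(L\lambda\ell^2+p\ell+8\sigma\sqrt\ell\big).\tag{5}$$

We have $q^{-k}\bar u_k=u_{t-1}+s_k\mu$ with $s_k=q^{-k}-1$. In each round, select the vector $v$ in the convex combination with the smallest $\langle\mu,\mathrm n(v)\rangle$. Lemma A.1, applied to the vectors $q^{-k}v$ with radius $4\rho$, gives

$$A_k:=\beta\sum_{j=1}^kq^{-j}\langle\mu,\hat u_{t+j-1}\rangle\ge q^{-k}\|u_{t+k-1}\|-\|u_{t-1}\|-20\rho.$$

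Summation by parts yields

$$\beta\sum_{j=1}^n\langle\mu,\hat u_{t+j-1}\rangle=q^{n+1}A_n+\beta\sum_{k=1}^nq^kA_k,$$

whose weights are positive and sum to $q$. Smoothness gives $J(\theta_{t+n})-J(\theta_t)\ge\lambda\sum_j\langle\mu,\hat u_{t+j-1}\rangle-L\lambda^2n^2/2$. Combining these facts,

$$\sum_{k=1}^n\|u_{t+k-1}\|\le\frac{J(\theta_{t+n})-J(\theta_t)}\lambda+\frac q\beta\big(\|u_{t-1}\|-\|u_{t+n-1}\|\big)+\frac{L\lambda n^2}2+\frac{20\rho}\beta.$$

Sum over at most $3T/\ell$ blocks and use (5):

$$\frac1T\sum_{t<2T}\mathbb E\|u_t\|\lesssim\frac\Delta{\lambda T}+\frac{\mathbb E\|u_{-1}\|}{\beta T}+L\lambda\ell+\frac\sigma{\sqrt\ell}+\frac p{\beta\ell}.$$

Choose $\ell=\big\lfloor\min\{1/\beta,\ \max\{1,(\sigma/(L\lambda))^{2/3},\sqrt{p/(\beta L\lambda)}\}\}\big\rfloor$. Then

$$\frac1T\sum_{t=-1}^{2T-1}\mathbb E\|u_t\|\lesssim\delta'.\tag{6}$$

### B.2 THE GRADIENT IS SMALL

For $1\le n\le1/\beta$, unrolling the recursion gives

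$$\mathbb E[u_{t+n-1}\mid\mathcal F_t]=q^nu_{t-1}+(1-q^n)(\nabla J(\theta_t)+\bar e),\qquad\|\bar e\|\le L\lambda n+p.$$

As $1-q^n\ge n\beta/2$, inequality (6) implies

$$\mathcal G_T\lesssim\frac{\delta'}{n\beta}+L\lambda n+p.$$

Take $n=\lfloor\beta^{-1}\min\{1,\sqrt{\delta'/\kappa}\}\rfloor$, which is at least one because $\delta'\ge L\lambda=\beta\kappa$. This proves Proposition B.1. $\square$

## C PROOF OF THEOREM 4.5

Dividing the objective and the noise by a constant does not change the iterates. It therefore suffices to construct instances with parameters $\mathcal O(L),\mathcal O(\Delta),\mathcal O(\sigma)$. All instances start at $\theta_0=0$.

### C.1 THE DETERMINISTIC TERMS

Let $d=1$, $\xi_t=0$ and $\zeta=\min\{\delta_0,\sqrt{L\Delta}\}$. If $\delta_0\le\min\{\kappa,\sqrt{L\Delta}\}$, take $w,f$ from Lemma A.3 with $\alpha=\min\{\delta_0,L\Delta/\kappa\}$. This is admissible since $\beta\kappa\le\delta_0\le\sqrt{L\Delta}$. Otherwise set $\alpha=0$ and $w=f=0$. For $t<T$, prescribe

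$$\theta_t=\lambda t,\qquad g_t=\zeta+f_{t+1},\qquad J_t=\lambda\sum_{s<t}g_s-3L\lambda^2t.$$

These data satisfy Lemma A.2 with $L'\asymp L$. Moreover, $J_t\le3\Delta+2\alpha\lambda/\beta\le5\Delta$ and $g_t^2\lesssim L\Delta$, so the interpolant has gap $\mathcal O(\Delta)$.

The momentum is $u_t=\zeta(1-q^{t+1})+w_{t+1}>0$, so the method visits the prescribed points. In both cases,

$$\mathcal G_T\gtrsim\min\{\delta_0+\sqrt{\kappa\delta_0},\sqrt{L\Delta}\}.\tag{7}$$

If $L\lambda\le\sqrt{L\Delta}$, then $u_t\ge\beta L\lambda$. As long as every step goes right, the random start of Theorem 4.6 changes all gradients and momenta by $\mathcal O(rL\lambda)$. Hence (7) persists when $r/\beta$ is below a small constant. This proves the sharpness claims in Remark 4.8.

### C.2 THE NOISE FLOOR

Let $d=1$, $\zeta=\min\{\delta_1,\sqrt{L\Delta}\}>0$ and $J'(\theta)=\min\{\zeta,(\zeta-L\theta)_+\}$. Take $\xi_t=2\zeta(40B_t/\beta-1)$ with i.i.d. $B_t\sim\mathrm{Bernoulli}(\beta/40)$. The gap is at most $\Delta$, the variance is at most $160\sigma^2$, and

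$$u_t/\zeta\le-(1-q^{t+1})+80\sum_{s\le t}q^{t-s}B_s.$$

The last $\lceil4/\beta\rceil$ rounds contain a success with probability at most $1/8$. If they contain none, then $u_t\ge0$ requires the older successes to contribute at least $1/2$ to the right side. Their expected contribution is at most $2e^{-4}$. Thus $\mathbb P(u_t\ge0)\le1/4$.

Markov's inequality for the number of nonnegative momenta now gives $\mathbb P(\theta_t\le0)\ge1/2$. Therefore

$$\mathcal G_T\ge\tfrac12\min\{\delta_1,\sqrt{L\Delta}\}.\tag{8}$$

### C.3 THE HEATING TERM

Decrease $\sigma$ if necessary so that $\delta_2\le\sqrt{L\Delta}$. This leaves $\min\{\mathcal E,\sqrt{L\Delta}\}$ unchanged.

Let $C_*$ be a large absolute constant, and suppose first that $\delta_2\le C_*\max\{\delta_0,\delta_1\}$. If $\delta_0\ge\delta_1$, then (7) proves the theorem. Otherwise $\delta\lesssim\delta_1$ and $\kappa=\delta_2^3/\delta_1^2\lesssim\delta_1$, so (8) does.

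It remains to prove $\mathcal G_T\gtrsim\sqrt{\kappa\delta_2}$ when $\delta_2>C_*\max\{\delta_0,\delta_1\}$. Rescale so that $\lambda=\sigma=1$, and put $\ell=\lceil L^{-2/3}\rceil$. Then

$$L\asymp\ell^{-3/2},\qquad\delta_2\asymp\ell^{-1/2},\qquad\Delta\gtrsim\sqrt\ell,\qquad\ell\ge C_*,\qquad\ell/T\le\beta\ell\le2C_*^{-2}.$$

Set $m=A\sqrt\ell$ and $\alpha=\varepsilon\ell^{-1/2}$. We choose $A\ge6$ large, then $\varepsilon$ small, and finally $C_*$ large.

In the first half of the run, each noise kick pushes a fresh coordinate onto a plateau where $J$ is lower. In the second half, the method regains part of this loss along the oscillation of Lemma A.3.

**The Braking Potential.** Let $\chi(x)=(1+x)e^{-x}$ and define

$$a_k=q^k\chi(k/\ell),\qquad r_0=0,\qquad r_k=qa_{k-1}-a_k\ \ (k\ge1),\qquad Y_k=\frac1m\sum_{i<k}a_i.$$

On $[0,\infty)$ we have $|\chi'|,|\chi''|\le\chi\le1$, and $\chi'(0)=0$. Together with $\beta\le1/\ell$, this gives

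$$\sum_ka_k\le3\ell,\qquad0\le r_k\le\min\{1,ea_k\}/\ell,\qquad|r_{k+1}-r_k|\le2ea_k/\ell^2.$$

Let $V$ be even, with $V'(Y_k)=r_k$, with $V'$ linear between these points and zero beyond $Y_\infty\le3\ell/m$. Then $|V'|\le1/\ell$, and $\Phi(y)=\sum_jV(y_j)$ is $(2em/\ell^2)$-smooth.

**The Trajectories.** Write $\theta=(x,y)\in\mathbb R\times\mathbb R^{T^2}$. Let $\xi_t$ be a uniformly random signed coordinate vector in the $y$-space. Call a noise sequence *good* if its $T$ coordinates are distinct. This has probability at least $1/2$.

Let $T_1=\lfloor T/2\rfloor$. Choose $\psi_t\in[0,1]$ that equals one on $[2\ell,T_1]$ and vanishes outside $(\ell,T_1+\ell)$, with first differences $\mathcal O(\ell^{-1})$ and second differences $\mathcal O(\ell^{-2})$. For large $C_*$, we have $\max\{L,\sqrt\beta\}\le\alpha\le\kappa/16$, so Lemma A.3 applies with $n\le T/4$. Put

$$\bar z_t=\ell^{-1/2}\sum_{i=0}^tq^i\quad(t\le2\ell),\qquad\bar z_{T_1+k}=\Big(m^2+\sum_{i<k}q^i\Big)^{1/2}+\frac{w_{k-\ell}}\beta\quad(k\ge0).$$

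For each good sequence, define $U_t=(z_t,P_t)$, starting from $U_{-1}=0$, by

$$F_t=-\psi_t\nabla\Phi(y_t),\qquad P_t=qP_{t-1}+F_t+\xi_t,\qquad z_t=\psi_t\sqrt{m^2-\|P_t\|^2}+(1-\psi_t)\bar z_t,$$

and let $\theta_{t+1}=\theta_t+\mathrm n(U_t)$. Terms with coefficient zero are omitted. At $\theta_t$, prescribe the gradient $\Gamma_t$ and the value $J_t$ given by

$$\Gamma_t=(z_t-qz_{t-1},\,F_t),\qquad J_0=0,\qquad J_{t+1}=J_t+\langle\Gamma_t,\theta_{t+1}-\theta_t\rangle.$$

On any interpolant of these data, recursion (3) follows these trajectories with $u_t=\beta U_t$. Coordinates stay at zero until they are kicked, so $\xi_t$ is orthogonal to $U_{t-1}$ and $\Gamma_t$.

**Step 1: The Trajectories Are Well Defined.** We claim that, with $C$ independent of $A$,

$$Q_t:=\|P_t\|^2+\ell^2\|\nabla\Phi(y_t)\|^2\le C\ell\qquad(t\le T_1+\ell).\tag{9}$$

Choosing $A^2\ge4C$ then gives $\|P_t\|\le m/2$. We argue by induction on $t$.

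First let $t\le T_1$. In earlier rounds $s$ we have $\|U_s\|\le m$, because $\bar z_s\le m/2$ for $s\le2\ell$. Equality holds for $s\ge2\ell$. Hence a coordinate kicked at a time $s\ge2\ell$ has momentum $\pm a_k$ and position $\pm Y_k$ at time $s+k$. Together, such coordinates contribute $\mathcal O(\ell)$ to $Q_t$.

Consider one of the at most $2\ell$ coordinates kicked earlier. During a maximal run of rounds in which its momentum exceeds one in absolute value, it moves in a fixed direction by at least $1/m$ per round. It therefore spends at most $6\ell+1$ rounds of the run in $[-Y_\infty,Y_\infty]$, and each adds at most $1/\ell$ to its momentum. Its momentum thus never exceeds $8$ in absolute value. These coordinates also contribute $\mathcal O(\ell)$.

For $T_1\le s<T_1+\ell$, we have $\|U_s\|\ge m$, so $\|y_{s+1}-y_s\|\le\|P_s\|/m$. Consequently,

$$\|\nabla\Phi(y_{s+1})\|\le\|\nabla\Phi(y_s)\|+2e\|P_s\|/\ell^2,\qquad\|P_{s+1}\|^2\le\big(\|P_s\|+\|\nabla\Phi(y_{s+1})\|\big)^2+1.$$

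Thus $Q_{s+1}\le(1+\mathcal O(1/\ell))Q_s+1$, uniformly in $A$. This proves (9). From now on $A$ is fixed.

**Step 2: Regularity Along a Trajectory.** We next show that

$$\|\Gamma_{t+1}-\Gamma_t\|\lesssim L,\qquad\|\Gamma_t\|\lesssim\ell^{-1/2}\ \ (t\le T_1+\ell),\qquad x_{t+1}-x_t\gtrsim1\ \ (t\ge\ell/2).\tag{10}$$

By (9) and the smoothness of $\Phi$, we have $\|F_t\|\lesssim\ell^{-1/2}$ and $\|F_{t+1}-F_t\|\lesssim L$. For $t\le T_1+\ell$, put $S_t=\|P_t\|^2$ and $D_t=F_t-\beta P_{t-1}$, so that $\|D_t\|\lesssim\ell^{-1/2}$. Orthogonality gives

$$S_t-S_{t-1}=1+2\langle P_{t-1},F_t\rangle-2\beta S_{t-1}+\|D_t\|^2,$$

$$\langle P_t,F_{t+1}\rangle-\langle P_{t-1},F_t\rangle=\langle P_t,F_{t+1}-F_t\rangle+\langle D_t,F_t\rangle=\mathcal O(1/\ell).$$

Hence $S_t$ has first differences $\mathcal O(1)$ and second differences $\mathcal O(1/\ell)$. It follows that $\sqrt{m^2-S_t}$ has $j$th differences $\mathcal O(\ell^{1/2-j})$ for $j=0,1,2$. On this range, the same holds for $\bar z_t$ and, by the product rule, for $z_t$.

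The square root in $\bar z_{T_1+k}$ is nondecreasing and keeps these bounds for $j=1,2$ at all later times. For $t>T_1+\ell$, the $x$-component of $\Gamma_t$ is therefore $f_{t-T_1-\ell}$ plus a nonnegative term of size $\mathcal O(\ell^{-1/2})$. With Lemma A.3, this proves the first two claims in (10).

For the third, note that $z_t>0$ always, and that $z_t\gtrsim\sqrt\ell\gtrsim\|P_t\|$ on $[\ell/2,T_1+\ell]$. Afterwards $\|P_t\|^2=q^2\|P_{t-1}\|^2+1$, which gives $\|P_t\|\le z_t$.

**Step 3: Compatibility Across Trajectories.** Any two good sequences differ by a signed permutation of the coordinates. Thus $x_t$, $z_t$, $J_t$ and $\Phi(y_t)$ do not depend on the sequence.

Take $\theta_t$ on one trajectory and $\theta'_s$ on another, at distance $D$. Let $\theta_s$ be the point at time $s$ on the first trajectory. If $s,t\le\ell$, both triples come from the linear function $\ell^{-1/2}x$, so they are compatible.

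Otherwise (10) gives $|t-s|\lesssim|x_t-x_s|\le D$, and hence $\|y_s-y_t\|+\|y_s-y_s'\|\lesssim D$. By (10) and the smoothness of $\Phi$,

$$\|\Gamma_t-\Gamma_s'\|\lesssim LD,\qquad|J_s-J_t-\langle\Gamma_t,\theta_s-\theta_t\rangle|\lesssim L|t-s|^2\lesssim LD^2.$$

Expanding both sides of $\Phi(y'_s)=\Phi(y_s)$ around $y_t$ also gives

$$|\langle\Gamma_t,\theta_s'-\theta_s\rangle|\le|\langle\nabla\Phi(y_t),y'_s-y_s\rangle|\lesssim LD^2.$$

Lemma A.2 therefore applies to all good trajectories at once, with $L'\asymp L$.

**Step 4: The Gap and the Gradient.** Put $\varrho_t=\|U_t\|$. Squaring $qU_{t-1}=U_t-\Gamma_t-\xi_t$ and using $\langle U_t,\xi_t\rangle=1$ gives

$$J_{t+1}-J_t=\frac{\varrho_t^2-q^2\varrho_{t-1}^2+\|\Gamma_t\|^2-1}{2\varrho_t}.\tag{11}$$

For $2\ell<t\le T_1$, we have $\varrho_t=\varrho_{t-1}=m$. The numerator is then at most $2\beta m^2+\mathcal O(1/\ell)-1\le-1/2$. These rounds lower $J$ by at least $c_0T\ell^{-1/2}$, with $c_0>0$ independent of $\varepsilon$. The other $\mathcal O(\ell)$ rounds up to $T_1+\ell$ raise it by $\mathcal O(\sqrt\ell)$. Up to that time, also $\|\Gamma_t\|^2/L\lesssim\sqrt\ell$.

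For $t>T_1+\ell$, we have $\varrho_t\le\sqrt2z_t\lesssim\alpha/\beta$. Lemma A.3 and $z_t\ge m+w_{t-T_1-\ell}/\beta$ give $\|\Gamma_t\|^2\lesssim L\varrho_t$. By (11),

$$J_{t+1}-J_t\le\varrho_t-q\varrho_{t-1}+\mathcal O(L).$$

Every partial sum of these increments is $\mathcal O(\alpha T)$, and so is $\|\Gamma_t\|^2/L$. For small $\varepsilon$, the earlier decrease $c_0T\ell^{-1/2}$ covers both. Lemma A.2 thus yields $\sup J\lesssim\sqrt\ell\lesssim\Delta$.

At least $T/4$ rounds follow $T_1+\ell$. On every good sequence, Lemma A.3 bounds their average gradient norm below by $\frac12\sqrt{\kappa\alpha}$. Hence $\mathcal G_T\gtrsim\sqrt{\kappa\delta_2}$. $\square$

## D PROOF OF THEOREM 4.6

Since $\|u_t\|_*=\langle u_t,\mathrm n(u_t)\rangle$, we have

$$\|u_t\|_*-q\|u_{t-1}\|_*\le\beta\langle\nabla J(\theta_t)+\xi_t,\mathrm n(u_t)\rangle.$$

Symmetry of the initial ball gives $\mathbb EJ(\theta_0)\ge J(\bar\theta)-L\lambda^2/2$. Using smoothness and summing,

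$$\frac1T\sum_{t=-1}^{2T-1}\mathbb E\|u_t\|_*\lesssim\delta_0+\frac1T\sum_{t<2T}\big|\mathbb E\langle\xi_t,\mathrm n(u_t)\rangle\big|.\tag{12}$$

**Correlation Requires Information.** Let $P$ be the law of $(\theta_t,u_t,\xi_t)$. Let $Q$ be the law obtained by redrawing $\xi_t$ independently from $\nu_{\theta_t}$, and put $I_t=\mathrm{KL}(P\|Q)$. The function $f=\langle\xi,\mathrm n(u)\rangle$ has mean zero under $Q$ and second moment at most $\sigma^2$ under both laws. Cauchy–Schwarz and the Hellinger–KL inequality give

$$|\mathbb E_Pf|\le\big\|f(\sqrt{dP}+\sqrt{dQ})\big\|_2\,\big\|\sqrt{dP}-\sqrt{dQ}\big\|_2\le2\sigma\sqrt{I_t}.\tag{13}$$

**The Information Telescopes.** Let $p_t$ and $h_t$ be the density and differential entropy of $(\theta_t,u_{t-1})$. With respect to $d\theta\,du\,\nu_\theta(d\xi)$, the law $P$ has density

$$q^{-d}\,p_t\big(\theta,\,(u-\beta\nabla J(\theta)-\beta\xi)/q\big).$$

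The density of $Q$ is the marginal density of $(\theta_t,u_t)$. This pair has entropy $h_{t+1}$, because $(\theta,u)\mapsto(\theta+\lambda\mathrm n(u),u)$ is a volume-preserving bijection. Therefore

$$I_t=h_{t+1}-h_t+d\log(1/q).$$

A random vector with mean norm at most $\rho$ has entropy at most $\log\mathrm{vol}(\text{unit ball})+d\log(e\rho)$. This follows by comparison with the density proportional to $e^{-d\|x\|/\rho}$. For $t\le2T$, we have $\|\theta_t-\bar\theta\|\le B\lambda$ and $\mathbb E\|u_{t-1}\|_*\le BL\lambda$, using $\|\nabla J(\bar\theta)\|_*\le\sqrt{2L\Delta}$. Hence $h_t\le h_0+2d\Lambda$. Together with $I_t\ge0$, this also shows inductively that all the entropies are finite. We conclude that

$$\sum_{t<2T}I_t\le2d\Lambda+4d\beta T.$$

By (13) and Cauchy–Schwarz, the right side of (12) is $\mathcal O(\tilde\delta)$. The argument of Section B.2 holds in every norm and completes the proof. $\square$

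## E CONVERGENCE ANALYSIS FOR PFEDPG-VR

### E.1 PROOF OF THEOREM 4.7(a)

Under Assumption 4.3, each $J_i$ is $L$-smooth, and $g_i(\tau\mid\cdot)$ is $L_g$-Lipschitz with norm at most $C_g$. These constants depend only on $G,M,H,\gamma,R_{\max}$ (Xu et al., 2020; Proposition C.1 of [PF]). Also $\Delta\le R_{\max}/(1-\gamma)$.

Write $c_t=\nabla J(\theta_t)+e_t+\xi_t$ with

$$\xi_t=\frac1{NK}\sum_{i,k}\big(g_t^{(i,k)}-\nabla J_i(\theta_t^{(i,k)})\big).$$

The summands are martingale differences, so we may take $\sigma=C_g/\sqrt{NK}$. Smoothness gives $\|e_t\|\le LK\eta$.

Since $\|\theta_t^{(i,k)}-\theta_{t-1}\|\le\lambda+K\eta$, the weight in (1) satisfies $|\log w|\le HG(\lambda+K\eta)\le1$. Subtracting (2) from (1) gives

$$\|u_t^{(i,k)}-u_t\|\le4\beta C_g+(L_g+2HGC_g)(\lambda+K\eta).$$

Proposition B.1 applies with $p=\mathcal O(\lambda+K\eta)$, $\kappa=L$ and $\|u_{-1}\|\le C_g$. Substituting the schedule gives $\delta'=\mathcal O\big((NKT)^{-2/9}+\sqrt{\lambda+K\eta}\big)$, which proves (a). $\square$

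### E.2 PROOF OF THEOREM 4.7(b)

Let $\epsilon=(\lambda T)^{-1/2}=(NKT)^{-1/6}$, $H=1$ and $\theta_0=0$. One arm pays $1$ and the other pays $0$. The policy chooses the paying arm with probability

$$J(\theta)=\frac12+\frac18\sin(\epsilon^2\theta)+\frac{\epsilon^2}{256}\sin(\theta/\epsilon).$$

We have $J\in[1/4,3/4]$, $|J'|\le\epsilon$ and $|J''|\le1$, which give the stated policy constants. A gradient sample equals $J'/J$ or $0$, so $|\xi_t|\le5\epsilon$.

With probability at least $1/2$, at least half of the initial samples pay, and then $u_{-1}\ge J'(0)\ge\epsilon^2/8$. By Azuma's inequality, for some absolute $c>0$,

$$\mathbb P\Big(\exists\,t<T:\ \beta\sum_{s\le t}q^{t-s}\xi_s<-\frac{\epsilon^2}{64}\Big)\le Te^{-c\epsilon^2/\beta}\to0.$$

For large $T$, with probability at least $1/4$, the initial bound holds and no such deviation occurs. On this event we show by induction that $\theta_t=\lambda t$.

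Suppose this holds up to time $t<T$, and put $\omega=\lambda/\epsilon\le1$. Since $\epsilon^2\theta_s\le1$ for $s\le t$, the slow sine and $u_{-1}$ together contribute at least $\epsilon^2/16$ to $u_t$. Summing a geometric series, the fast sine contributes at most

$$\frac\epsilon{256}\cdot\frac{2\beta}{|e^{i\omega}-q|}\le\frac\epsilon{256}\cdot\frac{4\beta}\omega=\frac{\epsilon^2}{64}$$

in absolute value. Thus $u_t\ge\epsilon^2/32-p$, where $p$ is as in Section E.1. For fixed $N,K$, we have $p=\mathcal O(T^{-1/2})=o(\epsilon^2)$. Every $u_t^{(i,k)}$ is therefore positive, and $\theta_{t+1}=\theta_t+\lambda$.

Along this path, $|J'(\theta_t)|\ge\frac\epsilon{256}\cos^2(\omega t)-\frac{\epsilon^2}8$. Since $\omega\to0$ and $\omega T\to\infty$, the average of $\cos^2(\omega t)$ tends to $1/2$. Hence $\mathcal G_T\gtrsim\epsilon$. $\square$
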